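\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Distributed Proximal Jacobian ADMM with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the quantized distributed Proximal Jacobian ADMM of Du, Han, Notarnicola, Johansson and Rikos for convex resource allocation over directed graphs. We give a short proof of their main theorem, which bounds the averaged Lagrangian gap after $K$ iterations by $C/K+\mathcal O(\Delta)$, where $\Delta$ is the quantization level. Each iterate is compared with a slightly shifted optimal point, chosen so that the quantization error never multiplies the dual variable. The argument keeps the original parameter range and the constant $C$. It needs no bound on the iterates, whereas the original proof relies on such a bound, which we show can fail. The error term is explicit, and it is $\mathcal O(\Delta^2)$ for smooth costs.
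\end{abstract}

\section{Introduction}

Resource allocation problems in power systems, control and communication ask a group of agents to minimize a sum of private costs under a shared affine constraint. The Alternating Direction Method of Multipliers (ADMM) suits such problems because it lets each agent work with its own cost \citep{boyd2011}. Over links of limited bandwidth, however, the agents learn the constraint residual only up to a quantization error. This error does not decay, and the dual update adds it up over time.

\citet{du2026} study this situation for the Proximal Jacobian ADMM (PJ-ADMM) of \citet{deng2017}. They compute the residual by the quantized consensus scheme of \citet{rikos2022} and call the resulting method QDPJ-ADMM. Their Theorem~1, a bound of the form $C/K+\mathcal O(\Delta)$, is the subject of this paper.

\medskip\noindent
\textbf{Existing Literature.}
For exact ADMM, ergodic rates follow from a subgradient inequality and a telescoping sum \citep{he2012,lu2023}. Inexact iterations produce an extra term, the product of the error and the distance from the iterate to a saddle point. The closest works control it in three ways:
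\begin{itemize}
\item \textbf{Decaying errors}, as in \citet{rasch2020};
\item \textbf{Bounded domains}, which are assumed in \citet[Theorem~3]{lu2023} and enforced by projecting the multiplier in \citet{zhang2018};
\item \textbf{Bounded trajectories}, as in \citet{du2026}, whose theorem parallels one stated for consensus problems by \citet{rikos2023}.
\end{itemize}
The first two do not cover QDPJ-ADMM, which has persistent errors and an unconstrained multiplier. The only proof we know for this algorithm is that of \citet[Appendix~A]{du2026}. It introduces an intermediate multiplier, splits the dual term into three parts, and estimates them using one auxiliary parameter per agent. It then asserts that the multipliers stay bounded, by appeal to a monotonicity property of the \emph{unquantized} iteration. Section~\ref{sec:examples} shows that they need not.

\medskip\noindent
\textbf{Main Contributions.}
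We prove the theorem without ever forming the product above. The quantized residual, projected onto the range of the constraint matrix, is the exact residual relative to a point at distance $\mathcal O(\Delta)$ from the optimum. We apply the subgradient inequality at that point. Two expansions of a square and two uses of Young's inequality then finish the proof (Appendix~\ref{app:theorem}). The only property of the consensus step that we need is proved in Lemma~\ref{lem:consensus}, and no earlier convergence result is used. The printed algorithm and theorem contain three slips, and we read them as the original proof does (Remark~\ref{rem:conventions}).

The energy function, apart from the projection, and the parameter condition come from \citet[Lemmas~2.1 and~2.2]{deng2017}. Moving comparison points are familiar from online optimization \citep{zinkevich2003}. Testing at a displaced point to control a multiplier is also the idea behind Slater-type bounds \citep{nedic2009,valls2019}. What we add is the choice of a displacement that cancels the quantization error exactly.

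\section{Notation and Preliminaries}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^\top Hv$. The pseudoinverse of $A$ is $A^\dagger$. Thus $\Pi=AA^\dagger$ is the orthogonal projection onto the range of $A$, and $A^\top\Pi=A^\top$. Floors, ceilings, maxima and minima of vectors are taken componentwise. Subscripts index nodes and the superscript $[k]$ indexes iterations.

\medskip\noindent
\textbf{Graph Theory.}
The agents are the nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a digraph $\mathcal G$. If $\mathcal G$ is strongly connected with diameter $D$, every node reaches every other along at most $D$ edges.

\medskip\noindent
\textbf{Quantization.}
At level $\Delta>0$, a vector $v$ is encoded by the integer vector $q_\Delta(v)\coloneqq\lfloor v/\Delta\rfloor$.

\section{Problem Formulation and PJ-ADMM Parameters}

\subsection{Resource Allocation Problem}
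Given $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$, let $A=[A_1,\dots,A_N]$ and stack the variables $x_i\in\mathbb R^{n_i}$ into $x$. The problem is
\begin{equation}\label{eq:problem}
\min_x\ f(x)\coloneqq\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad Ax=b,
\end{equation}
with Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$. For a saddle point $(x^*,\lambda^*)$ of $\mathcal L$, define the gap
\begin{equation}\label{eq:gap}
g(x)\coloneqq\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*).
\end{equation}
Then $Ax^*=b$ and $g\ge g(x^*)=0$.

\subsection{PJ-ADMM Parameters}
PJ-ADMM uses a penalty $\rho>0$, a dual step factor $\gamma$, and symmetric matrices $P_i$ such that
\begin{equation}\label{eq:condition}
0<\gamma<2,\qquad P_i\succ\rho\Big(\frac{N}{2-\gamma}-1\Big)\|A_i\|^2I\quad(i\in\mathcal V).
\end{equation}
Let $H$ be block diagonal with blocks $H_i=P_i+\rho A_i^\top A_i$. Since $N/(2-\gamma)>1$, condition \eqref{eq:condition} gives $H_i\succ\frac{\rho N}{2-\gamma}A_i^\top A_i$. Together with $\|Av\|^2\le N\sum_i\|A_iv_i\|^2$, this yields $H\succ\frac{\rho}{2-\gamma}A^\top A$. Hence $H\succ0$, and we can fix $\theta\in(0,1)$ with
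\begin{equation}\label{eq:theta}
\frac{\rho}{2-\gamma}\|Av\|^2\le\theta\|v\|_H^2\qquad\text{for all }v.
\end{equation}

\section{Distributed Proximal Jacobian ADMM with Quantized Communication}

We work under the two assumptions of \citet{du2026}.

\begin{assumption}\label{ass:graph}
The digraph $\mathcal G$ is strongly connected, and all nodes know $D$ and $\Delta$.
\end{assumption}

\begin{assumption}\label{ass:convex}
Every $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and \eqref{eq:problem} has a solution.
\end{assumption}

The costs are finite and convex, hence continuous. As the constraints are affine, a saddle point exists \citep[Section~28]{rockafellar1970}.

\subsection{Algorithm Description}

Node $i$ stores a multiplier $\hat\lambda_i^{[k]}$ and an estimate $\hat d_i^{[k]}$ of the residual $d^{[k]}\coloneqq Ax^{[k]}-b$.

\medskip\noindent
\textbf{Algorithm 1} (QDPJ-ADMM; \citealp{du2026}).
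Start from arbitrary $x_i^{[0]}$ and $\hat d_i^{[0]}$, and an arbitrary common multiplier $\hat\lambda_i^{[0]}=\hat\lambda^{[0]}$. For $k=0,1,\dots$, node $i$ does the following.
\begin{enumerate}
\item It solves the local problem
\begin{equation}\label{eq:primal}
x_i^{[k+1]}=\mathop{\arg\min}_{x_i}\ f_i(x_i)+\frac12\big\|x_i-x_i^{[k]}\big\|_{P_i}^2
+\frac\rho2\Big\|A_i\big(x_i-x_i^{[k]}\big)+\hat d_i^{[k]}+\frac{\hat\lambda_i^{[k]}}{\rho}\Big\|^2.
\end{equation}
\item It obtains $\hat d_i^{[k+1]}$ from Algorithm~2 with input $\phi_i=NA_ix_i^{[k+1]}-b$.
\item It sets
\begin{equation}\label{eq:dual}
\hat\lambda_i^{[k+1]}=\hat\lambda_i^{[k]}+\gamma\rho\,\hat d_i^{[k+1]}.
\end{equation}
\end{enumerate}

\noindent
\textbf{Algorithm 2} (quantized averaging; \citealp{rikos2022,rikos2023}).
Node $i$ sets $(\chi_i,\xi_i)=(2q_\Delta(\phi_i),2)$ and repeats the following round.
\begin{enumerate}
\item It sets $\ell_i=\lfloor\chi_i/\xi_i\rfloor$ and $u_i=\lceil\chi_i/\xi_i\rceil$.
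\item It performs $D$ communication steps. In each, it replaces $\ell_i$ by the minimum of $\ell_j$, and $u_i$ by the maximum of $u_j$, over itself and its in-neighbors. While $\xi_i>1$, it subtracts the pair $(\lfloor\chi_i/\xi_i\rfloor,1)$ from $(\chi_i,\xi_i)$ and sends it to a node drawn uniformly from its out-neighbors and itself. It ends the step by adding all received pairs to $(\chi_i,\xi_i)$.
\item If $\|u_i-\ell_i\|_\infty\le1$, it stops and returns $\Delta\ell_i$.
\end{enumerate}

The stopping time of this scheme is studied by \citet{rikos2022} and plays no role here. All our statements hold for the iterates produced along any realization of the random choices.

\subsection{Convergence Analysis}

We first identify the output of Algorithm~2, and then state the theorem and a corollary.

\begin{lemma}\label{lem:consensus}
Under Assumption~\ref{ass:graph}, for every $k\ge1$ all nodes hold the same vectors $\hat d^{[k]}$ and $\hat\lambda^{[k]}$, and
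\begin{equation}\label{eq:error}
\big\|\hat d^{[k]}-d^{[k]}\big\|\le2\sqrt m\,\Delta.
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
Algorithm~2 preserves $\sum_i\chi_i$ and $\sum_i\xi_i$, and keeps $\xi_i\ge1$. So $\bar q=\frac1N\sum_iq_\Delta(\phi_i)$ is an average, with positive weights, of the ratios $\chi_i/\xi_i$ at the start of any round. After $D$ steps every node holds the global minimum $\ell$ and maximum $u$, so all nodes stop together. In the last round, in each coordinate, the ratios lie in $[\ell,\ell+1]$ and one of them is below $\ell+1$. Thus every node returns $\Delta\ell=\Delta\lfloor\bar q\rfloor$. The inputs average to $d^{[k]}$, and each of the two roundings loses less than $\Delta$ per coordinate, which gives \eqref{eq:error}. The multipliers agree by \eqref{eq:dual}. \hfill$\blacksquare$

\begin{theorem}[{\citealp[Theorem~1]{du2026}}, with an explicit error term]\label{thm:main}
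Let Assumptions~\ref{ass:graph} and~\ref{ass:convex} hold and let $\rho>0$. Parameters satisfying \eqref{eq:condition} exist. For any such parameters, any saddle point $(x^*,\lambda^*)$, any $\Delta>0$ and any $K\ge1$, the iterates of Algorithm~1 satisfy
\begin{equation}\label{eq:result}
g\Big(\frac1K\sum_{k=1}^Kx^{[k+1]}\Big)\le\frac1K\sum_{k=1}^Kg\big(x^{[k+1]}\big)\le\frac CK+E(\Delta),
\end{equation}
where, with $c\coloneqq2\sqrt m\,\|H^{1/2}A^\dagger\|$,
\begin{align}
C&\coloneqq\frac12\sum_{i=1}^N\big\|x_i^{[1]}-x_i^*\big\|^2_{\rho A_i^\top A_i+P_i}+\frac1{2\gamma\rho}\big\|\hat\lambda^{[1]}-\lambda^*\big\|^2,\label{eq:C}\\
E(\Delta)&\coloneqq\max_{\|z\|_H\le c\Delta}g(x^*+z)+\frac{c^2\Delta^2}{2(1-\theta)}.\label{eq:E}
\end{align}
Moreover, $E(\Delta)=\mathcal O(\Delta)$: whenever $0<\Delta\le\Delta_0$, we have $E(\Delta)\le\frac{\Delta}{\Delta_0}E(\Delta_0)<\infty$.
\end{theorem}

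\noindent\textit{Proof.} See Appendix~\ref{app:theorem}. \hfill$\blacksquare$

\medskip
The term $E(\Delta)$ does not depend on $K$, the initial point, the edges of the graph or the random choices. The next result sharpens its order for smooth costs. It also recovers the particular expression that \citet[(A.15)]{du2026} denote by $\mathcal O(\Delta)$, whenever the constants in that expression exist.

\begin{corollary}\label{cor:variants}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $f$ has a Lipschitz gradient near $x^*$, then $E(\Delta)=\mathcal O(\Delta^2)$ as $\Delta\to0$.
\item[(ii)] If $\|\hat\lambda^{[k]}-\lambda^*\|\le M_\lambda$ and $\|\hat d^{[k]}\|\le M_x$ for all $k\ge1$, then \eqref{eq:result} also holds with $E(\Delta)$ replaced by $\sqrt m\,\Delta\,[(2+8/\gamma)M_\lambda+2\rho M_x]$. This is at most the expression of Du et al.
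\end{enumerate}
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{app:corollary}. \hfill$\blacksquare$

\begin{remark}\label{rem:conventions}\normalfont
Our statement differs from the printed text of \citet{du2026} in three places. Each correction is necessary, and each is what their own proof uses.
\begin{enumerate}
\item[(a)] The consensus input is printed as $N(A_ix_i-b)$. Its average is $Ax-Nb$, the residual of a different constraint when $b\ne0$. Their Lemma~1 requires the average $Ax-b$, which the input $NA_ix_i-b$ provides.
\item[(b)] The initial multipliers are described only as random. They must agree across nodes, as in their (A.6), where $\hat\lambda_i^{[k]}$ is taken out of the sum over $i$.
\item[(c)] The averages are printed over $x^{[1]},\dots,x^{[K]}$, whereas summing their (A.18) gives $x^{[2]},\dots,x^{[K+1]}$, as in \eqref{eq:result}. For the printed range, apply \eqref{eq:result} with $K-1$ and add the first term. This gives the bound $\big(C+g(x^{[1]})\big)/K+E(\Delta)$.
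\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

The following runs can be checked by hand and are not used in the proofs. In all of them $N=2$, the $x_i$ are scalars, $b=0$, $\rho=\gamma=1$, $P_i=3$, $\hat d_i^{[0]}=0$ and $\lambda^*=0$. Condition \eqref{eq:condition} holds, and each call to Algorithm~2 considered below stops after one round.

\medskip\noindent
\textbf{The multipliers can be unbounded.}
Let $f_i=0$, $A_i=(1,-1)^\top$, $x^{[0]}=(\Delta/4,-\Delta/4)$ and $\hat\lambda^{[0]}=0$. Then $x^{[1]}=x^{[0]}$. The quantized inputs are $(0,-1)^\top$ and $(-1,0)^\top$, so $\hat d^{[1]}=-\Delta(1,1)^\top$. Since $A_i^\top$ annihilates this vector, $x^{[k]}$ never moves and $\hat\lambda^{[k]}=-k\Delta(1,1)^\top$. The constant $M_\lambda$ of the original proof therefore does not exist, while Theorem~\ref{thm:main} still applies.

\medskip\noindent
\textbf{The order of $E(\Delta)$ is sharp.}
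Let $f_i=|x_i|$ and $A_i=1$, so that $x^*=0$. The state $x=(\Delta/4,\Delta/4)$, $\hat\lambda=-1$, $\hat d=0$ is a fixed point of Algorithm~1, and its gap is $\Delta/2$.

\medskip\noindent
\textbf{Corrections (b) and (c) are needed.}
Let $f_1=4(x_1-1)^2$, $f_2=4(x_2+1)^2$ and $A_i=1$, so that $x^*=(1,-1)$. With $x^{[0]}=0$ and unequal multipliers $\hat\lambda_1^{[0]}=8$, $\hat\lambda_2^{[0]}=-8$, the iterates stay at $0$ and the gap is $8$ for every $\Delta$. With $x^{[0]}=(-2,2)$ and $\hat\lambda^{[0]}=0$, we get $x^{[1]}=0$ and $\hat\lambda^{[1]}=0$. Then $g(x^{[1]})=8$ and $C=4$ for every $\Delta$, so the printed indexing fails at $K=1$ as $\Delta\to0$.

\section{Conclusion}

We proved the $C/K+\mathcal O(\Delta)$ bound for QDPJ-ADMM from one subgradient inequality at a shifted optimal point. The cost of quantization is the gap at that point plus a term of order $\Delta^2$, and the iterates need not be bounded. The network enters only through Lemma~\ref{lem:consensus}. The same proof therefore covers any protocol that gives all nodes a common estimate of the residual with uniformly bounded error.

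\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Condition \eqref{eq:condition} holds for $\gamma=1$ and $P_i=(1+\rho N\|A_i\|^2)I$. Now fix any parameters that satisfy it. We use the algorithm only through \eqref{eq:primal}, \eqref{eq:dual} and the conclusion of Lemma~\ref{lem:consensus}. These keep their form under a translation of $x$, so we may assume $x^*=0$, and then $d^{[k]}=Ax^{[k]}$.

For $k\ge1$, we omit the superscript $[k]$ and write $+$ for $[k+1]$. Define
\[
z\coloneqq A^\dagger(d-\hat d),\qquad r\coloneqq\Pi\hat d,\qquad \mu\coloneqq\Pi(\hat\lambda-\lambda^*),\qquad
V\coloneqq\frac12\|x\|_H^2+\frac1{2\gamma\rho}\|\mu\|^2.
\]
Here $z$ is the shifted optimal point. From $\Pi d=d$, \eqref{eq:error} and \eqref{eq:dual}, we have for every $k\ge1$
\begin{equation}\label{eq:shift}
A(x-z)=r,\qquad\|z\|_H\le c\Delta,\qquad\mu^+=\mu+\gamma\rho\,r^+.
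\end{equation}

Since $\partial g=\partial f+A^\top\lambda^*$ and $A^\top\Pi=A^\top$, the optimality conditions of \eqref{eq:primal} say that $-H(x^+-x)-A^\top(\mu+\rho r)\in\partial g(x^+)$. We evaluate the subgradient inequality at $z^+$ and use $A(x^+-z^+)=r^+$:
\begin{equation}\label{eq:subgradient}
g(x^+)-g(z^+)\le(x^+-x)^\top H(z^+-x^+)-(\mu+\rho r)^\top r^+.
\end{equation}
Put $w\coloneqq x^+-x-z^+$. Expanding $\|w\|_H^2$ and $\|\mu^+\|^2$ shows that the two terms on the right are
\begin{equation}\label{eq:squares}
\begin{aligned}
(x^+-x)^\top H(z^+-x^+)&=\tfrac12\big(\|x\|_H^2-\|x^+\|_H^2\big)+\tfrac12\big(\|z^+\|_H^2-\|w\|_H^2\big),\\
-(\mu+\rho r)^\top r^+&=\tfrac1{2\gamma\rho}\big(\|\mu\|^2-\|\mu^+\|^2\big)+\tfrac12R,
\end{aligned}
\end{equation}
where $R\coloneqq2\rho(r^+-r)^\top r^+-(2-\gamma)\rho\|r^+\|^2$. By \eqref{eq:shift}, $r^+-r=A(w+z)$. Young's inequality, \eqref{eq:theta} and Young's inequality again give
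\begin{equation}\label{eq:young}
R\le\frac{\rho}{2-\gamma}\|A(w+z)\|^2\le\theta\|w+z\|_H^2\le\|w\|_H^2+\frac{\theta}{1-\theta}\|z\|_H^2.
\end{equation}
Insert \eqref{eq:squares} and \eqref{eq:young} into \eqref{eq:subgradient}. The terms in $w$ cancel, and since $\|z\|_H,\|z^+\|_H\le c\Delta$,
\begin{equation}\label{eq:step}
g(x^+)\le V-V^++g(z^+)+\frac12\|z^+\|_H^2+\frac{\theta}{2(1-\theta)}\|z\|_H^2\le V-V^++E(\Delta).
\end{equation}
Sum over $k=1,\dots,K$ and use $V^{[1]}\le C$ and $V^{[K+1]}\ge0$. This proves the second inequality in \eqref{eq:result}, and the first is Jensen's inequality.

Finally, $E(\Delta_0)$ is finite because $g$ is continuous. For $t=\Delta/\Delta_0\le1$, convexity and $g(0)=0$ give $g(tz)\le t\,g(z)$. As also $t^2\le t$, we obtain $E(\Delta)\le t\,E(\Delta_0)$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:variants}}\label{app:corollary}

(i) The point $x^*$ minimizes $g$, so $\nabla g(x^*)=0$ and $g(x^*+z)=\mathcal O(\|z\|^2)$. The claim follows from \eqref{eq:E}.

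(ii) Repeat Appendix~\ref{app:theorem} with no shift and no projection, that is, with $z=0$, $r=\hat d$ and $\mu=\hat\lambda-\lambda^*$. Put $e=\hat d-d$. Now $Ax^+=r^+-e^+$, so the right side of \eqref{eq:subgradient} gains the term $(\mu+\rho r)^\top e^+$. The identities \eqref{eq:squares} are unchanged. Since $r^+-r=Aw+e^+-e$, Young's inequality and \eqref{eq:theta} give $R\le\|w\|_H^2+2\rho(e^+-e)^\top r^+$. Hence
\[
g(x^+)\le V-V^++(\mu+\rho r)^\top e^++\rho(e^+-e)^\top r^+.
\]
We have $\|\mu+\rho r\|\le M_\lambda+\rho M_x$ and $\rho\|r^+\|=\|\mu^+-\mu\|/\gamma\le2M_\lambda/\gamma$. By \eqref{eq:error}, the last two terms total at most $2\sqrt m\,\Delta\,(M_\lambda+\rho M_x+4M_\lambda/\gamma)$. Summing over $k$ gives the stated bound. The expression in \citet[(A.15)]{du2026} exceeds this one by $\sqrt m\,\Delta\,(4|\gamma-1|M_\lambda/\gamma+2\rho M_x)\ge0$. \hfill$\blacksquare$

\end{document}
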